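# THE SHARE OF TRUE QUADRATIC IMPLICATIONS PROVED BY THE S-PROCEDURE

Claude

*Autonomous unpublished manuscript*

This article compares by volume the two parameter domains that Fradkov attached to the S-procedure in [1].

Let $X_n$ be $\mathbf R^n$ or $\mathbf C^n$, and put $\beta=1$ in the first case and $\beta=2$ in the second. A *form* means a quadratic form in the real case and an Hermitian form in the complex case. For forms $F,G_1,\dots,G_m$ on $X_n$ we study an implication and its certificate:

$$F(x)\ge 0\quad\text{whenever}\quad G_1(x)\ge0,\dots,G_m(x)\ge0; \tag{0.1}$$

$$\exists\,\tau_1,\dots,\tau_m\ge0:\quad F(x)-\sum_{j=1}^m\tau_jG_j(x)\ge0\quad\forall x\in X_n. \tag{0.2}$$

Let $A$ be the set of tuples $(F,G_1,\dots,G_m)$ satisfying (0.1), and let $B\subset A$ be the set satisfying (0.2). The S-procedure computes $B$ in place of $A$. For $m\le\beta$ the two sets differ by a null set ([1, Theorems 16 and 18]; see also [2, 3]). For $m>\beta$ there are counterexamples, but they do not show how much of $A$ is lost.

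Both sets are cones, so they can be measured by the solid angle belonging to the scalar product $\operatorname{Sp}FG$ used in [1]. For fixed $m$, both angles are exponentially small in $n^2$. We show that their ratio nevertheless stays bounded away from zero as the number of variables grows. There are absolute constants $C,c>0$ such that

$$e^{-Cm^2}\le\frac{\operatorname{vol}B}{\operatorname{vol}A}\le e^{-cm^2}. \tag{0.3}$$

The left inequality holds for all $n$ and $m$, and the right one for $m>\beta$, $n\ge2m$. Thus, with two real constraints, the S-procedure proves a share of the true implications which stays away from both 0 and 1 in every dimension $n\ge4$. The proof also gives, for fixed $m$, the exact order in $n$ of the probability that $m+1$ Gaussian forms have no common nontrivial zero.

Earlier work on the S-procedure mainly concerns conditions for the absence of any loss [3, 4], including the exactness of relaxations of random programs [5]. The comparison of true inequalities with certifiable ones by volume was made by Blekherman [6] for sums of squares. There, in each fixed degree at least four, the certifiable share tends to zero as $n$ grows.

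For random quadrics, Lerario and Lundberg [7] showed that each fixed Betti number of the intersection has mean $1+O(n^{-M})$ for every $M$. Barvinok and Rudelson [8] proved that a solution exists with high probability when there are at most $c\sqrt n$ equations. The intrinsic volumes of the cone of nonnegative forms, which govern the existence of a certificate, were expressed as integrals in [9]. The probability $p_n$ that one Gaussian form is positive definite satisfies $\ln p_n\sim-\frac14\beta n^2\ln3$ [10, 11]. We know of no earlier estimate of the ratio (0.3) for $m>\beta$. Since (0.3) compares two very rare events up to a constant factor, logarithmic asymptotics do not suffice for it.

In Paragraph 1 we put the problem in symmetric form and state the theorems. Paragraph 2 estimates the small eigenvalues of a form that is nearly positive. The method is the integration by parts customary for random matrices [12]. Paragraph 3 constructs common zeros by a second-order argument of the kind used by Agrachev [13]. Paragraph 4 contains the main step, an upper bound for the volume of $A$ obtained by counting critical points, as in [14]. Allowing negative eigenvalues greatly increases the volume, and we show that the absence of common zeros decreases it by still more. Paragraph 5 estimates the volume of $B$. In Paragraph 6 we construct sets of counterexamples of large volume and complete the proofs.

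## §1. Reformulation in the Space of Forms. Statement of the Results

Let $\mathcal F_n$ be the Euclidean space of forms on $X_n$, with scalar product $\langle F,G\rangle=\operatorname{Sp}FG$, norm $\|F\|$, and dimension $d_n=n+\beta n(n-1)/2$. With $P_x=xx^*$ we have $F(x)=\langle F,P_x\rangle$. A *Gaussian form* is a standard Gaussian vector in $\mathcal F_n$. The normalized solid angle of a cone in $\mathcal F_n^{m+1}$ equals its probability $\mathbf P$ when the $m+1$ forms are independent and Gaussian. The letters $C,c$ denote positive absolute constants, which may change from line to line.

Write
$$Q=(Q_0,\dots,Q_m)=(F,-G_1,\dots,-G_m),\qquad Q(x)=(Q_0(x),\dots,Q_m(x)),\qquad Q_\omega=\sum\omega_iQ_i .$$
Along with $(A,B)$ we consider two other pairs of domains.

- $A'$ and $B'$ are defined by (0.1) and (0.2) with the constraints $G_j(x)=0$ and with multipliers of arbitrary sign.
- $A''$ consists of the tuples with no common zero $x\ne0$, and $B''$ consists of the tuples for which some $Q_\omega$ is positive definite.

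A line parallel to $(I,0,\dots,0)$ meets each of the sets $A'\setminus A''$ and $B'\setminus B''$ in at most one point. Hence, up to null sets,

$$B\subset A\subset A'\subset A'',\qquad B\subset B'\subset B''\subset A''. \tag{1.1}$$

Every tuple in $B''$ is carried into $B$ by one of the $2^{m+1}$ changes of sign of the $Q_i$. Therefore

$$\mathbf P(B)\ge2^{-m-1}\mathbf P(B''). \tag{1.2}$$

**THEOREM 1.** The ratio $\mathbf P(B)/\mathbf P(A)$ is at least $e^{-Cm^2}$ for all $n,m\ge1$. It is at most $e^{-cm^2}$ if $m>\beta$ and $n\ge2m$. The same is true of $\mathbf P(B')/\mathbf P(A')$ and of $\mathbf P(B'')/\mathbf P(A'')$.

The volumes themselves can also be estimated. Throughout the article we put
$$\sigma=n^{-3/2},\qquad \Pi=\sigma^{-m}p_n .$$

**THEOREM 2.** For all $n,m\ge1$,
$$(Cm^2)^{-m}\Pi\le\mathbf P(B)\le\mathbf P(B'')\le C^m\Pi,\qquad \mathbf P(A'')\le e^{Cm^2}\Pi .$$
If $n\ge m$, then also $\mathbf P(A)\ge c\,e^{cm^2}\Pi$.

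In the complex case $p_n\sim\text{const}\cdot n^{-1/12}3^{-n^2/2}$ [11, Theorem 1.1], which gives the following.

**COROLLARY.** For fixed $m$, all six volumes have exact order $n^{3m/2}p_n$ as $n\to\infty$. In particular, the probability that $m+1$ Gaussian Hermitian forms on $\mathbf C^n$ have no common nontrivial zero has exact order $n^{3m/2-1/12}3^{-n^2/2}$.

The next theorem shows that most tuples without common zeros nearly have a certificate. For comparison, the eigenvalues of a Gaussian form are of order $\sqrt n$.

**THEOREM 3.** Let $n\ge Cm$ and $t>0$. The tuples for which no form $Q_\omega+t^2n^{-3/2}I$ with $|\omega|=1$ is positive definite occupy a share of at most $e^{Cm^2-t/2}$ of $A''$.

**Remark.** The lower bound in Theorem 1 is not due to degenerate constraints. Suppose that Slater's condition fails, or that (0.1) remains true when one constraint is dropped. Then, outside a null set, some $m$ of the $m+1$ forms have no common nontrivial zero. For fixed $m$ this has probability $O(n^{-3/2})\mathbf P(B)$, by Theorem 2 with $m-1$ in place of $m$ (for $m=1$ the probability is at most $4p_n$).

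## §2. Eigenvalues Near the Boundary of the Positive Cone

The ordered eigenvalues $\xi_1<\dots<\xi_n$ of a Gaussian form have density $Z^{-1}\Delta(\xi)^\beta e^{-|\xi|^2/2}$, where $\Delta(\xi)=\prod_{a<b}|\xi_a-\xi_b|$ [15].

Let $0\le q\le n$, $N=n-q$, $\lambda\ge0$, and $s=(s_1,\dots,s_q)$ with $s_i\ge0$. Suppose $q$ eigenvalues lie at the points $\lambda-s_i$ and the others at $\lambda+h_a$, where $0<h_1<\dots<h_N$. The conditional density of $h$ is proportional to

$$\varphi(h)=\Delta(h)^\beta\prod_{a,i}(h_a+s_i)^\beta\exp\Big(-\frac12\sum_a(h_a+\lambda)^2\Big). \tag{2.1}$$

Let $R_q(s,\lambda)$ be the integral of $\varphi$, and put $R_q=R_q(0,0)$. Then $R_n=1$ and $p_n=R_0/Z$. We write $Y_t=\sum_a(h_a+t)^{-1}$ for $t>0$. In this Paragraph, $\mathbf P$ and $\mathbf E$ refer to the law (2.1).

**LEMMA 1.** Let $N\ge1$ and $C_1=2^{13}$.

(a) If $\lambda=0$, then $\mathbf E\sum h_a\le1/\sigma$ and $\mathbf EY_t^2\le2/(\sigma t)$.

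(b) If $q\le n/2$, then $\mathbf E\sum(h_a+\lambda)\ge1/(8\sigma)$, and for $1\le l\le N/2$,
$$\mathbf P\big(h_l>C_1(l+q)^2\sigma\big)\le e^{-(l+q)^2}.$$

(c) If $q=0$ and $\lambda=0$, then $\mathbf P\big(\sum h_a\ge1/(80\sigma)\big)\ge0.9$.

**Proof.** Fix $l$ and $T\ge0$. Let $\mathbf E^T$ be the expectation conditional on $h_l>T$, and put
$$M=\mathbf E^T\sum(h_a+\lambda),\qquad \rho=-\frac d{dT}\ln\mathbf P(h_l>T)\ge0 .$$
Let $u$ be a Lipschitz function with $u(0)=0$. Apply the divergence theorem to the vector field with components $u(h_a)\varphi(h)$. Only the face $h_l=T$ contributes a boundary term, and we get

$$\mathbf E^T\mathcal D_u+u(T)\rho=\mathbf E^T\sum_au(h_a)(h_a+\lambda), \tag{2.2}$$

where
$$\mathcal D_u=\sum_au'(h_a)+\beta\sum_{a<b}\frac{u(h_b)-u(h_a)}{h_b-h_a}+\beta\sum_{a,i}\frac{u(h_a)}{h_a+s_i}.$$
For $T=0$ the boundary term is absent.

For $u=h/(h+t)$, the first two sums in $\mathcal D_u$ are together at least $tY_t^2/2$. Hence

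$$\mathbf E^TY_t^2\le2M/t. \tag{2.3}$$

For $u=h$ we have $\mathcal D_u\le n^2$. With $T=\lambda=0$ this gives $\mathbf E\sum h_a^2\le n^2$, so $M\le n^{3/2}$. This proves (a).

By the Cauchy inequality,

$$Y_t\ge N^2\Big/\Big(\sum h_a+Nt\Big). \tag{2.4}$$

For $t=M/N$, Jensen's inequality gives $\mathbf E^TY_t\ge N^2/(2M)$, and then (2.3) gives $M^2\ge N^3/8$. Thus $M\ge1/(8\sigma)$ for every $T$ when $q\le n/2$.

Now take $u=\min(h/T,1)$ with $T>0$ and $l\le N/2$. The right side of (2.2) is at least $M/2$. Only pairs with $a<l$ contribute to the second sum in $\mathcal D_u$. By concavity, each of their quotients is at most $u(h_b)/h_b\le2/(h_b+T)$. Estimating the other two sums in the same way, we obtain $\mathcal D_u\le4(l+q)Y_T$. By (2.3),
$$\rho\ge\frac M2-4(l+q)\sqrt{\frac{2M}T}\ge\frac M4\ge\frac1{32\sigma}\qquad\text{for }T\ge2^{12}(l+q)^2\sigma .$$
Integration in $T$ proves (b).

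Finally, by (a), $Y_t^2\le20/(\sigma t)$ with probability at least $0.9$. For $t=\sqrt n/80$ this inequality and (2.4) give (c). ∎

**LEMMA 2.** The integrals $R_q$ satisfy the following inequalities.

(a) $R_q(s,0)\le R_q\exp\big(6\sum_i\sqrt{s_i/\sigma}\big)$.

(b) If $q\le n/2$, then $R_q(s,\lambda)\le R_q(s,0)\exp\big(-\lambda/(16\sigma)-N\lambda^2/4\big)$.

(c) If $q\ge1$, then $R_q\le e^{Cq^2}(q^2\sigma)^{-d_q}R_0$.

(d) If $1\le r\le n/2$, then $R_0\le2(C_1r^2\sigma)^{d_r}R_r$.

**Proof.** By Lemma 1(a), $\partial_{s_i}\ln R_q(s,0)=\beta\,\mathbf EY_{s_i}\le2\sqrt{2/(\sigma s_i)}$. Integration gives (a).

Next, $-\partial_\lambda\ln R_q(s,\lambda)=\mathbf E\sum(h_a+\lambda)$. This is at least $1/(8\sigma)$ and at least $N\lambda$, which gives (b).

For (c), let $J_q$ be the integral of $\Delta(y)^\beta$ over $0<y_1<\dots<y_q<1$. Restrict each $y_i$ to the interval $((i-\frac12)/q,\,i/q)$, and use $r!/(2q)^r\ge e^{-2q}$. This gives $J_q\ge e^{-Cq^2}$.

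Put $t=q^2\sigma$. In the integral $R_0$, keep only the region where exactly $q$ points lie below $t$, and shift the other points by $-t$. We obtain
$$R_0\ge e^{-qt^2/2}\,t^{d_q}J_q\,R_q(0,t).$$
Jensen's inequality and Lemma 1(a) give $R_q(0,t)\ge R_q\exp(-t/\sigma-Nt^2/2)$. Since $t/\sigma=q^2$ and $nt^2\le q^2$, (c) follows.

For (d), Lemma 1(b) shows that the region $h_r\le C_1r^2\sigma$ carries at least half of $R_0$. In this region, bound $h_a-h_i$ by $h_a$ for $i\le r<a$, and integrate over the first $r$ points. ∎

## §3. Common Zeros of Gaussian Forms

We use the following standard facts [15, 16].

- A function $f$ of a standard Gaussian vector, with Lipschitz constant $a$, has variance at most $a^2$. Each of the events $\pm(f-\mathbf Ef)\ge t$ has probability at most $e^{-t^2/(2a^2)}$.
- A standard Gaussian $d\times m$ matrix has mean operator norm at most $\sqrt d+\sqrt m$.
- A Gaussian form on $X_l$ has mean square operator norm at most $Cl$.
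- The vector of ordered eigenvalues is a 1-Lipschitz function on $\mathcal F_l$ (the Hoffman–Wielandt inequality).

For forms $U_1,\dots,U_m$ we write $U(x)=(U_1(x),\dots,U_m(x))$ and $U_\eta=\sum\eta_jU_j$.

**LEMMA 3.** There is an absolute integer $C_2\ge30$ with the following property. Let $l\ge C_2m$, and let $U_1,\dots,U_m$ be independent Gaussian forms on $X_l$. Then, with probability at least $1-e^{-l^2/300}$, every $U_\eta$ with $|\eta|=1$ has at least $2m+2$ eigenvalues below $-\sqrt l/5$.

**Proof.** For a form with eigenvalues $\xi_1\le\dots\le\xi_l$ put
$$f=\Big(\sum_{a\ge2m+2}\min(\xi_a,0)^2\Big)^{1/2}.$$
This function is 1-Lipschitz. For a Gaussian form, $\mathbf Ef^2\ge d_l/2-Cml$. Hence $\mathbf Ef\ge l/3$ if $C_2$ is large, and so $\mathbf P(f\le l/4)\le e^{-l^2/288}$.

Apply this at each point of a $\frac1{64}$-net of the unit sphere in $\mathbf R^m$ with at most $129^m$ points. Also, $\max_{|\eta|=1}\|U_\eta\|\le3l$ with probability at least $1-e^{-l^2/2}$. For large $C_2$ the total exceptional probability is at most $e^{-l^2/300}$. Outside the exceptional event, $f(U_\eta)>l/5$ for all unit $\eta$, and therefore $\xi_{2m+2}<-\sqrt l/5$. ∎

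**LEMMA 4.** Let $U_1,\dots,U_m$ be forms on $X_n$, let $L\subset X_n$ be a subspace, and let $\kappa>0$. Suppose that for each unit $\eta$ the form $U_\eta+\kappa I$ is negative definite on a subspace of $L$ of dimension greater than $m$. Then for each $v\in X_n$ there is $y\in L$ such that
$$U(v+y)=0,\qquad \kappa|y|^2\le|U(v)| .$$

**Proof.** Let $y$ minimize $|U(v+y)|+\kappa|y|^2$ on $L$, and put $z=v+y$. The minimum is at most $|U(v)|$, so it suffices to prove that $U(z)=0$.

Otherwise put $\eta=U(z)/|U(z)|$. Choose a unit vector $w\in L$ with $U_\eta(w)<-\kappa$ and $\operatorname{Re}(U_jz,w)=0$ for all $j$. Then $U(z\pm tw)=U(z)+t^2U(w)$. The mean of the values of our function at $y\pm tw$ differs from its minimum by $t^2(U_\eta(w)+\kappa)+O(t^4)$. This is negative for small $t$, a contradiction. ∎

Let $H$ be a nondegenerate form, and let $U_1,\dots,U_m$ be independent Gaussian forms on the same space. A solution $z\ne0$ of the system $H(z)=0$, $U(z)=0$ is called *regular* if the $m+1$ differentials at $z$ are independent. Let $\pi(H)$ be the probability that there is no regular solution.

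**LEMMA 5.** Suppose that $H$ has at least $i$ eigenvalues not exceeding $-s$, where $1\le i\le m$, and at least $l\ge C_2m$ eigenvalues in $(0,T]$. If $s\sqrt i>10T\sqrt l$, then $\pi(H)\le2e^{-l^2/300}$.

**Proof.** The cone $H=0$ is smooth away from the origin, and $U\mapsto U(z)$ is onto for $z\ne0$. By Sard's theorem, almost surely every nonzero solution is regular. So it suffices to find one nonzero solution.

Let $E$ and $L$ be spanned by $i$ and $l$ eigenvectors belonging to the two groups of eigenvalues. Let $\Psi$ be the root mean square of $|U(v)|$ over the unit sphere of $E$. It is a function of $U$ with Lipschitz constant $i^{-1/2}$, and $\mathbf E\Psi\le\sqrt m\le l/\sqrt i$. Hence, with probability at least $1-e^{-l^2/2}$, some unit vector $v\in E$ satisfies $|U(v)|\le2l/\sqrt i$. Assume this, and assume the conclusion of Lemma 3 on $L$.

Lemma 4 with $\kappa=\sqrt l/5$ gives a vector $z_-=v+y$ with $U(z_-)=0$ and $|y|^2\le10\sqrt{l/i}$. Then $H(z_-)\le-s+10T\sqrt{l/i}<0$.

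Let $L'=\{y'\in L:(U_jz_-,y')=0,\ j=1,\dots,m\}$, and choose a unit vector $v'\in L'$. The orthogonal complement of $v'$ in $L'$ has codimension at most $m+1$ in $L$. So Lemma 4 applies to this complement and to $v'$. It gives a nonzero $z_+\in L'$ with $U(z_+)=0$, and $H(z_+)>0$ because $z_+\in L$.

The map $U$ vanishes on the span of $z_-$ and $z_+$. The form $H$ vanishes at some point of the segment joining them, and this point is not zero. ∎

## §4. The Volume of the Domain Without Common Zeros

In the rest of the article $\mathbb S^m$ is the unit sphere in $\mathbf R^{m+1}$. Given $\omega\in\mathbb S^m$, we complete it to an orthonormal basis $\omega,\eta_1,\dots,\eta_m$ and put
$$S=Q_\omega,\qquad U_j=Q_{\eta_j}.$$
For fixed $\omega$ these are independent Gaussian forms.

**Proposition 1.** $\mathbf P(A'')\le e^{Cm^2}\Pi$ for all $n,m\ge1$.

**Proof.** For $t=C\sqrt n$, the symmetric set of forms of operator norm less than $t$ has measure at least $1/2$. Its translate by $tI$ consists of positive definite forms and has measure at least $\frac12e^{-nt^2/2}$. Hence $p_n\ge e^{-Cn^2}$, and the assertion is trivial when $n$ is at most a constant multiple of $m$. We may therefore assume $n\ge C_3m$, with $C_3$ a large absolute constant.

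*1. The point where $|Q(x)|$ is least.* Let $Q\in A''$. Let $\lambda>0$ be the minimum of $|Q(x)|$ on the unit sphere, let $x$ be a minimizer, and put $\omega=Q(x)/\lambda$. Then $Sx=\lambda x$ and $U(x)=0$. With respect to the decomposition into the line of $x$ and $x^\perp$,

$$S=\lambda I+\begin{pmatrix}0&0\\0&H\end{pmatrix},\qquad U_j=\begin{pmatrix}0&g_j^*\\g_j&U_j'\end{pmatrix}. \tag{4.1}$$

Minimality has two further consequences.

(i) *$H$ has at most $m$ negative eigenvalues.* Let $w\perp x$ be a unit vector with $\operatorname{Re}(g_j,w)=0$ for all $j$. At the point $(x+tw)/\sqrt{1+t^2}$ we have $|Q|^2=\lambda^2+2\lambda t^2H(w)+O(t^4)$. Hence $H(w)\ge0$.

(ii) *The system $H=0$, $U'=0$ has no regular solution.* Otherwise there would be a unit vector $z\perp x$ with $U'(z)=0$ and $-\lambda<H(z)<0$. For this vector, $|Q(z)|<\lambda$.

*2. Counting critical points.* Let $\mathcal M\subset\mathcal F_n^{m+1}$ be the compact manifold of tuples $(\omega_0P_x,\dots,\omega_mP_x)$ with $|\omega|=|x|=1$. It is the Riemannian product of $\mathbb S^m$ and the manifold of projections $P_x$. Relations (4.1) say precisely that $Q$ is normal to $\mathcal M$ at the corresponding point.

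The map from the normal bundle which sends a normal vector to the same vector of $\mathcal F_n^{m+1}$ has Jacobian $|\det\operatorname{Hess}f|$. Here $f=Q_\omega(x)$ is the restriction of $\langle Q,\cdot\rangle$ to $\mathcal M$. In orthonormal coordinates,
$$\operatorname{Hess}f=\begin{pmatrix}H&\Gamma\\\Gamma^{T}&-\lambda I\end{pmatrix},\qquad |\det\operatorname{Hess}f|=|\det H|^\beta\,\big|\det(\lambda I+\Gamma^TH^{-1}\Gamma)\big| .$$
In the matrices, $H$ acts on $x^\perp$ regarded as a real space, and $\Gamma$ is the real matrix with columns $\sqrt2g_j$. The factor $|\det H|$ is the absolute value of the product of the $n-1$ eigenvalues of $H$.

By the area formula, $\mathbf P(A'')$ is at most the integral of the Gaussian density times this Jacobian over the normal vectors satisfying $\lambda>0$, (i) and (ii).

Integration over the hyperplanes $U_j(x)=0$ gives the factor $(2\pi)^{-m/2}$ times an expectation. In this expectation $\Gamma$ has standard normal entries and is independent of the Gaussian forms $U_j'$. The integral over $(x,S)$ with weight $|\det H|^\beta$ is, by the area formula for a single form, the expectation of a sum over the eigenvalues $\lambda$ of a Gaussian form $S$. The integral over $\omega$ gives the area of $\mathbb S^m$, which is at most $3(2\pi)^{m/2}$. Thus

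$$\mathbf P(A'')\le3\,\mathbf E\sum_\lambda\pi(H)\,\mathbf E_\Gamma\big|\det(\lambda I+\Gamma^TH^{-1}\Gamma)\big|, \tag{4.2}$$

where the sum is over those positive eigenvalues of $S$ that have at most $m$ eigenvalues below them.

Expand the determinant in powers of $\lambda$, and apply the Cauchy–Binet formula to the principal minors of $\Gamma^TH^{-1}\Gamma$. A minor of order $r$ has mean absolute value at most $r!\,e_r$, where $e_r$ is the $r$-th elementary symmetric function of the eigenvalues of the real operator $|H|^{-1}$. Since $\sigma^re_r\le\prod_\xi(1+\sigma/|\xi|)^\beta$, with $\xi$ running over the $n-1$ eigenvalues of $H$, we get

$$\mathbf E_\Gamma\big|\det(\lambda I+\Gamma^TH^{-1}\Gamma)\big|\le m!\,(\lambda+\sigma^{-1})^m\prod_\xi(1+\sigma/|\xi|)^\beta. \tag{4.3}$$

*3. Reduction to the negative eigenvalues.* Fix $0\le j\le m$. Consider the part $I_j$ of the expectation in (4.2) in which $H$ has negative eigenvalues $-s_1<\dots<-s_j$ and positive eigenvalues $h_1<\dots<h_N$. Put
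$$q=j+1,\qquad N=n-q,\qquad \hat s=(s_1,\dots,s_j,\sigma),\qquad k=\sum_{i=1}^j\sqrt{s_i/\sigma}.$$
Multiplying the eigenvalue density by (4.3), we obtain
$$I_j\le\frac{m!}Z\int(\lambda+\sigma^{-1})^m e^{-\frac12\sum(\lambda-s_i)^2}\Delta(s)^\beta\prod_i(s_i+\sigma)^\beta\,R_q(\hat s,\lambda)\,\bar\pi\;ds\,d\lambda .$$
Here $\bar\pi$ is the mean of $\pi(H)$ under the law (2.1) with parameters $\hat s,\lambda$.

Since $N\ge2j$, we have $\frac12\sum(\lambda-s_i)^2+N\lambda^2/4\ge|s|^2/4$. By Lemma 2(a) and (b),

$$I_j\le\frac{C\,m!\,R_q}Z\int(\lambda+\sigma^{-1})^me^{-\lambda/(16\sigma)}\Delta(s)^\beta\prod_i(s_i+\sigma)^\beta\,e^{6k}\,e^{-|s|^2/4}\,\bar\pi\;ds\,d\lambda. \tag{4.4}$$

*4. The cost of having no zero.* We claim that

$$e^{-|s|^2/4}\,\bar\pi\le e^{Cm^2-9k}. \tag{4.5}$$

This is trivial for $k\le C_4m^2$, where $C_4$ is a large absolute constant. Let $k>C_4m^2$, and put $l=\lceil60\sqrt k\,\rceil$. Then $q\le C_2m\le l\le61\sqrt k$.

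Suppose first that $l\le n/4$. By Lemma 1(b), $h_l\le T=4C_1l^2\sigma$ outside an event of probability at most $e^{-l^2}$. Since $\sum_{i\le m}i^{-1/4}\le\frac43m^{3/4}$, some index $i\le j$ satisfies $\sqrt{s_i/\sigma}\ge\frac34km^{-3/4}i^{-1/4}$. For this index,
$$s_i\sqrt i\ge\tfrac9{16}\sigma k^2m^{-3/2}>40C_1(61\sqrt k)^{5/2}\sigma\ge10T\sqrt l .$$
The middle inequality holds because $k>C_4m^2$ and $C_4$ is large. Lemma 5 now gives $\bar\pi\le3e^{-l^2/300}\le3e^{-12k}$.

Suppose next that $l>n/4$. Then $k>(n/244)^2$. By Hölder's inequality, $|s|^2\ge k^4/(n^3m^3)$, and this is at least $36k$ when $C_3$ is large. So (4.5) holds in both cases.

*5. Integration.* Substitute $s_i=q^2\sigma u_i$, so that $k=q\sum\sqrt{u_i}$. We use $|u_a-u_b|\le(1+u_a)(1+u_b)$ and $1+u\le e^{\sqrt u}$ to get
$$\Delta(s)^\beta\prod_i(s_i+\sigma)^\beta\,ds\le(q^2\sigma)^{d_q-1}\prod_i(1+u_i)^{2q}\,du\le(q^2\sigma)^{d_q-1}e^{2k}\,du .$$
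Also,
$$\int_0^\infty(\lambda+\sigma^{-1})^me^{-\lambda/(16\sigma)}\,d\lambda\le e^{Cm^2}\sigma^{1-m}.$$
Insert these inequalities and (4.5) in (4.4), and apply Lemma 2(c):

$$I_j\le e^{Cm^2}\sigma^{1-m}(q^2\sigma)^{d_q-1}\frac{R_q}Z\int e^{-k}\,du\le e^{Cm^2}\,\Pi\int e^{-k}\,du. \tag{4.6}$$

The last integral is at most $2^j$. Summation over $j$ completes the proof. ∎

## §5. The Volume of the Domain of the S-Procedure

Let $\mu$ be the normalized measure on $\mathbb S^m$. For $\delta\ge0$ put
$$\Omega_\delta=\Omega_\delta(Q)=\{\omega'\in\mathbb S^m:\ Q_{\omega'}+\delta I\ \text{is positive definite}\}.$$
Our lower bounds rest on the observation that this set is usually small when it is nonempty.

**LEMMA 6.** (a) Let $\mathcal E$ be a measurable set of tuples, and let $\Theta\subset\mathbb S^m$ be measurable. Suppose that for each $\omega\in\Theta$ the relations $Q\in\mathcal E$, $\omega\in\Omega_\delta$ and $\mu(\Omega_\delta)\le v$ hold together with probability at least $p$. Then $\mathbf P(\mathcal E)\ge p\,\mu(\Theta)/v$.

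(b) Suppose that $|S(x)|\le t|x|^2$ on a subspace $E$, and that each $U_\eta$ with $|\eta|=1$ takes a value not exceeding $-\kappa<0$ at some unit vector of $E$. Then $\mu(\Omega_\delta)\le((t+\delta)/\kappa)^m$.

(c) Let $\delta\le m^2\sigma$ and $l=C_2m$. Fix $S$ such that $S+\delta I$ is positive definite, with eigenvalues $h_1\le\dots\le h_n$. Suppose that either $n<2l$ or $h_l\le C_1l^2\sigma$. Then $\mu(\Omega_\delta)\le(Cm^2\sigma)^m$ with conditional probability at least $0.9$.

**Proof.** Part (a) follows by integrating over $\omega\in\Theta$ and applying Fubini's theorem.

For (b), let $\omega'\in\Omega_\delta$ make the angle $\theta$ with $\omega$. Then $Q_{\omega'}=S\cos\theta+U_\eta\sin\theta$ for some unit $\eta$, so $\sin\theta\le(t+\delta)/\kappa$. The set $\{\sin\theta\le r\}$ has measure at most $r^m$. For $r<1$ this is seen by substituting $\sin\theta=ry$ in $\int\sin^{m-1}\theta\,d\theta$.

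In (c), if $n<2l$, then $Cm^2\sigma\ge1$ and there is nothing to prove. Otherwise apply Lemma 3 on the span of the first $l$ eigenvectors, and then (b) with $\kappa=1$. ∎

**Proposition 2.** $\frac12(Cm^2)^{-m}\Pi\le\mathbf P(B'')\le C\,2^{m/2}\Pi$ for all $n,m\ge1$.

**Proof.** For the lower bound take $\delta=0$, $\Theta=\mathbb S^m$ and $\mathcal E=B''$. The form $S$ is positive definite with probability $p_n$. Given this, Lemma 1(b) shows that the hypothesis of Lemma 6(c) holds with probability at least $0.9$. Now apply Lemma 6(a) with $p=p_n/2$.

For the upper bound we use the conic Crofton and Steiner formulas [17, 18]. Let $K$ be a closed convex cone in $\mathbf R^d$ which is not a subspace, and let $v_0,\dots,v_d\ge0$ be its intrinsic volumes, whose sum is 1. A uniformly random subspace of dimension $m+1\le d$ meets $K\setminus\{0\}$ with probability $2(v_{d-m}+v_{d-m+2}+\cdots)$. For a standard Gaussian vector $g$ and $\theta\ge0$,
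$$\mathbf E\exp\big(-\tfrac\theta2\operatorname{dist}^2(g,K)\big)=\sum_iv_i(1+\theta)^{-(d-i)/2}.$$
Take for $K$ the cone of nonnegative forms, and put $\theta=\sigma^{-2}$. We obtain

$$\mathbf P(B'')\le2\sum_{i\ge d-m}v_i\le2\,(2\sigma^{-2})^{m/2}\,\mathbf E\exp\Big(-\frac1{2\sigma^2}\sum_a\min(\xi_a,0)^2\Big), \tag{5.1}$$

where the $\xi_a$ are the eigenvalues of a Gaussian form. The first inequality is trivial if $m+1>d$.

The positive definite forms contribute $p_n$ to the last expectation. Consider the forms with exactly $q\ge1$ negative eigenvalues, and write these as $-\sigma u_i$. By Lemma 2(a) and (c), their contribution is at most
$$p_n\,e^{Cq^2}q^{-2d_q}\int_{u_i>0}\Delta(u)^\beta\exp\Big(6\sum\sqrt{u_i}-\tfrac12|u|^2\Big)du .$$
From $|u_a-u_b|\le\sqrt q\,\exp\big((u_a+u_b)/\sqrt q\big)$ we get $\Delta(u)^\beta\le q^{d_q/2}\exp(2\sqrt q\sum u_i)$. So the integral is at most $q^{d_q/2}e^{Cq^2}$.

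Since $d_q\ge q^2/2$, the series $\sum_qe^{Cq^2}q^{-3d_q/2}$ converges. The expectation in (5.1) is therefore at most $Cp_n$. ∎

## §6. Counterexamples of Large Volume

We give two constructions, one for many constraints and one for a fixed number of them. Both use the fact that $Q\in A$ if no unit vector satisfies

$$Q_i(x)\le0,\qquad i=0,\dots,m. \tag{6.1}$$

If all $\omega_i\ge0$, then (6.1) implies $S(x)\le0$.

The first construction uses Gordon's comparison theorem [19]. Let $\xi_{ab}$ and $\zeta_{ab}$ be finite families of centered jointly Gaussian variables. Suppose that $\mathbf E(\xi_{ab}-\xi_{a'b'})^2$ is at least $\mathbf E(\zeta_{ab}-\zeta_{a'b'})^2$ when $a=a'$, and at most this quantity when $a\ne a'$. Then
$$\mathbf E\min_a\max_b\xi_{ab}\ge\mathbf E\min_a\max_b\zeta_{ab}.$$
The theorem extends by continuity to the compact index sets below. When $a$ takes a single value it is the Sudakov–Fernique inequality.

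**Proposition 3.** There is an absolute $m_0$ such that $\mathbf P(A)\ge e^{cm^2}\Pi$ whenever $n\ge m\ge m_0$.

**Proof.** Put $\varepsilon=10^{-8}$ and $\delta=\varepsilon m^2\sigma$. Since $n\ge m$, we have $\delta\le\varepsilon\sqrt m$. Let $\Theta$ be the positive orthant of $\mathbb S^m$, fix $\omega\in\Theta$, and put $\hat S=S+\delta I$.

Call $\hat S$ *admissible* if it is positive definite, satisfies the hypothesis of Lemma 6(c), and has
$$\operatorname{Sp}\hat S\ge\frac1{80\sigma},\qquad \operatorname{Sp}(\hat S+\delta I)^{-1}\le\sqrt{\frac{20}{\sigma\delta}} .$$
By Lemma 1, the admissible forms have Gaussian measure at least $0.7p_n$. The density of $\hat S$ with respect to the Gaussian measure is $\exp(\delta\operatorname{Sp}\hat S-n\delta^2/2)$. On admissible forms this density is at least $\exp(\varepsilon m^2/100)$. Hence

$$\mathbf P(\hat S\text{ is admissible})\ge0.7\,e^{\varepsilon m^2/100}p_n. \tag{6.2}$$

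Fix an admissible $\hat S$, and let $\mathcal T=\{x:|x|=1,\ S(x)\le0\}$. If $\mathcal T$ is empty, then $Q\in A$, so assume it is not. Let $D$ be the positive operator with $D^2=2\delta(\hat S+\delta I)^{-1}$. Then $\mathcal T\subset\{Dz:|z|\le1\}$ and $\operatorname{Sp}D^2\le9\sqrt\varepsilon\,m$.

For unit vectors, $\|P_x-P_{x'}\|^2\le2|x-x'|^2$. So for a Gaussian form $V$ the Sudakov–Fernique inequality gives

$$\mathbf E\max_{x\in\mathcal T}V(x)\le\sqrt{2\beta\operatorname{Sp}D^2}\le0.06\sqrt m. \tag{6.3}$$

Put $\mathbf U(x)=\sum_jU_j(x)\eta_j=Q(x)-S(x)\omega$, and let a subscript $+$ denote the positive part of a vector. If (6.1) holds at a unit vector $x$, then $x\in\mathcal T$ and $|\mathbf U(x)_+|\le|S(x)|<\delta$. We show that this is improbable.

Let $y$ run over the vectors with nonnegative coordinates in the unit ball of $\mathbf R^{m+1}$, and let $\bar y$ be the projection of $y$ onto $\omega^\perp$. Let $g$ be a standard Gaussian vector in $\omega^\perp$, independent of $V$. For $x\in\mathcal T$ put
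$$\xi_{xy}=(y,\mathbf U(x)),\qquad \zeta_{xy}=(y,g)+V(x).$$
The mean square increments of these two families are, respectively,
$$|\bar y-\bar y'|^2+(\bar y,\bar y')\|P_x-P_{x'}\|^2\qquad\text{and}\qquad|\bar y-\bar y'|^2+\|P_x-P_{x'}\|^2 .$$
Hence Gordon's theorem applies. Adding to $g$ an independent standard normal multiple of $\omega$, we see that $\mathbf E|g_+|\ge\sqrt{(m+1)/(2\pi)}-1$. Together with (6.3) this gives
$$\mathbf E\min_{x\in\mathcal T}|\mathbf U(x)_+|\ge0.3\sqrt m-1 .$$
The minimum is a 1-Lipschitz function of $(U_1,\dots,U_m)$. For large $m$ it therefore exceeds $\delta$ with probability at least $0.9$, and then $Q\in A$.

Combining this with (6.2) and Lemma 6(c), (a), we get
$$\mathbf P(A)\ge2^{-m-2}(Cm^2)^{-m}e^{\varepsilon m^2/100}\,\Pi .$$
This is at least $e^{cm^2}\Pi$ for large $m$. ∎

**Proposition 4.** For each $m>\beta$ there is $c_m>0$ such that $\mathbf P(A\setminus B'')\ge c_m\Pi$ for all $n\ge2m$.

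**Proof.** Put $r=m-\beta+1$, so that $2\le r\le m$. Consider the following $m$ forms on $X_r$:
$$|x_1|^2-|x_2|^2,\qquad \operatorname{Re}x_1\bar x_2,\qquad \operatorname{Im}x_1\bar x_2\ \ (\text{only if }\beta=2),\qquad |x_a|^2-|x_1|^2\ \ (3\le a\le r).$$
They are linearly independent, have trace zero, and have no common nontrivial zero. Hence there are a number $\kappa>0$ and a neighborhood $\mathcal O$ of this tuple such that every $U\in\mathcal O$ has three properties:

1. $|U(x)|\ge\kappa|x|^2$ for all $x$.
2. Every $U_\eta$ with $|\eta|=1$ takes a value not exceeding $-\kappa$ on the unit sphere.
3. Some positive definite form is orthogonal to all the $U_j$.

Let $b>0$ be the Gaussian measure of $\mathcal O$. Put
$$\Theta=\{\omega\in\mathbb S^m:\ \omega_i\ge1/(2\sqrt{m+1})\ \text{for all }i\},\qquad \delta=\varepsilon\sigma,$$
where $\varepsilon\in(0,1)$ will depend only on $m$. Fix $\omega\in\Theta$.

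Consider the event that $S$ has exactly $r$ negative eigenvalues, all greater than $-\delta$, and that its positive eigenvalues satisfy $Y_\delta\le2/\sqrt{\sigma\delta}$. We have $R_r(s,0)\ge R_r$. So, by Lemmas 1(a) and 2(d), this event has probability at least

$$\frac1{2Z}\,e^{-r\delta^2/2}\delta^{d_r}J_rR_r\ge c_m'\,\varepsilon^{d_r}p_n, \tag{6.4}$$

where $c_m'>0$ depends only on $m$.

Fix such an $S$. Let $E$ be spanned by its negative eigenvectors, and let $E'$ be spanned by $r$ of its positive eigenvectors. With probability $b^2$, the restrictions of $U$ to $E$ and to $E'$, written in these eigenvectors, both belong to $\mathcal O$. Assume that they do.

Property 3 gives nonzero nonnegative forms $W$ and $W'$, supported on $E$ and $E'$, which are orthogonal to all the $U_j$. Since $\langle S,W\rangle<0<\langle S,W'\rangle$, a positive combination of $W$ and $W'$ is orthogonal to all the $Q_i$. Hence $Q\notin B''$. Also, property 2 and Lemma 6(b) give $\mu(\Omega_\delta)\le(2\delta/\kappa)^m$.

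It remains to exclude (6.1). Suppose it holds at a unit vector $x$. The definition of $\Theta$ gives

$$|U(x)|\le|Q(x)|\le2\sqrt{m+1}\,|S(x)|\le2\sqrt{m+1}\,\varepsilon. \tag{6.5}$$

Write $x=v+y$ with $v\in E$ and $y\perp E$. Since $S(x)\le0$, we have $S(y)\le\delta$. Let $D$ be the nonnegative operator which vanishes on $E$ and satisfies $D^2=2\delta(S+\delta I)^{-1}$ on $E^\perp$. Then $y=Dz$ with $|z|\le1$, and $|y|^2\le\operatorname{Sp}D^2\le4\sqrt\varepsilon$.

With $P_E$ the orthogonal projection onto $E$,
$$|U(x)-U(v)|\le\Xi:=\sum_j\big(2\|DU_jP_E\|+\|DU_jD\|\big).$$
Given $S$ alone, we have $\mathbf E\|DU_jP_E\|^2\le r\operatorname{Sp}D^2$ and $\mathbf E\|DU_jD\|^2\le(\operatorname{Sp}D^2)^2$. We can therefore choose $\varepsilon$, independently of $n$, so that
$$\mathbf P(\Xi>\kappa/4\mid S)\le b^2/2,\qquad 4\sqrt\varepsilon\le1/2,\qquad 2\sqrt{m+1}\,\varepsilon<\kappa/4 .$$
When $\Xi\le\kappa/4$, property 1 gives $|U(x)|\ge\kappa/2-\kappa/4$, which contradicts (6.5).

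Thus, with conditional probability at least $b^2/2$, we have $Q\in A\setminus B''$ and $\mu(\Omega_\delta)\le(2\varepsilon\sigma/\kappa)^m$. The assertion follows from (6.4) and Lemma 6(a). ∎

**Proof of Theorem 2.** The inequalities stated for all $n$ follow from Propositions 1 and 2 and from (1.2). The last inequality is Proposition 3 when $m\ge m_0$. When $m<m_0$, it follows from $\mathbf P(A)\ge\mathbf P(B)$ after reducing $c$. ∎

**Proof of Theorem 1.** By (1.1), each of the three ratios is at least $\mathbf P(B)/\mathbf P(A'')$ and at most $\mathbf P(B'')/\mathbf P(A)$. Theorem 2 therefore gives the lower bound for all $n$ and $m$. It also gives the upper bound when $m$ is at least some absolute constant $m_1$.

Let $\beta<m<m_1$. Up to a null set, $A\setminus B''$ lies in each of the sets $A\setminus B$, $A'\setminus B'$ and $A''\setminus B''$. By Propositions 2 and 4, its volume is at least $a\,\mathbf P(B'')$, with $a>0$ common to these finitely many values of $m$. Each ratio is then at most $1/(1+a)$, and it remains to reduce $c$. ∎

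**Proof of Theorem 3.** Let $Q\in A''$ have the property in the theorem. At the minimizer in step 1 of Proposition 1, the form $S$ has an eigenvalue not exceeding $-t^2\sigma$. Hence $s_1\ge t^2\sigma$ and $k\ge t$. We may therefore restrict the integral in (4.6) to the region $k\ge t$, where it is at most $8^je^{-t/2}$.

So these tuples have volume at most $e^{Cm^2-t/2}\Pi$. By Theorem 2, $\mathbf P(A'')\ge(Cm^2)^{-m}\Pi$, and the assertion follows. ∎

We have not proved that the ratio in (0.3) converges as $n\to\infty$ with $m>\beta$ fixed. Whether it does, and what its limit is for two real constraints, remain open questions.

## LITERATURE CITED

1. A. L. Fradkov, "Duality theorems for certain nonconvex extremal problems," Sibirsk. Mat. Zh., 14, No. 2, 357–383 (1973).
2. V. A. Yakubovich, "The S-procedure in nonlinear control theory," Vestn. Leningr. Univ., No. 1, 62–77 (1971).
3. I. Pólik and T. Terlaky, "A survey of the S-lemma," SIAM Rev., 49, 371–418 (2007).
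4. C. J. Argue, F. Kılınç-Karzan, and A. L. Wang, "Necessary and sufficient conditions for rank-one-generated cones," Math. Oper. Res., 48, 100–126 (2023).
5. S. Burer and Y. Ye, "Exact semidefinite formulations for a class of (random and non-random) nonconvex quadratic programs," Math. Program., 181, 1–17 (2020).
6. G. Blekherman, "There are significantly more nonnegative polynomials than sums of squares," Israel J. Math., 153, 355–380 (2006).
7. A. Lerario and E. Lundberg, "Gap probabilities and applications to geometry and random topology," arXiv:1309.5661.
8. A. Barvinok and M. Rudelson, "When a system of real quadratic equations has a solution," Adv. Math., 403 (2022); arXiv:2106.08119.
9. D. Amelunxen and P. Bürgisser, "Intrinsic volumes of symmetric cones and applications in convex programming," Math. Program., 149, 105–130 (2015).
10. D. S. Dean and S. N. Majumdar, "Extreme value statistics of eigenvalues of Gaussian random matrices," Phys. Rev. E, 77, 041108 (2008).
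11. A. Deaño and N. J. Simm, "On the probability of positive-definiteness in the gGUE via semi-classical Laguerre polynomials," J. Approx. Theory, 220, 44–59 (2017).
12. K. Johansson, "On fluctuations of eigenvalues of random Hermitian matrices," Duke Math. J., 91, 151–204 (1998).
13. A. A. Agrachev, "Topology of quadratic maps and Hessians of smooth maps," J. Soviet Math., 49, 990–1013 (1990).
14. Y. V. Fyodorov, "Complexity of random energy landscapes, glass transition, and absolute value of the spectral determinant of random matrices," Phys. Rev. Lett., 92, 240601 (2004).
15. G. W. Anderson, A. Guionnet, and O. Zeitouni, An Introduction to Random Matrices, Cambridge Univ. Press (2010).
16. R. Vershynin, High-Dimensional Probability, Cambridge Univ. Press (2018).
17. D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: phase transitions in convex programs with random data," Inf. Inference, 3, 224–294 (2014).
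18. M. B. McCoy and J. A. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," Discrete Comput. Geom., 51, 926–963 (2014).
19. Y. Gordon, "Some inequalities for Gaussian processes and applications," Israel J. Math., 50, 265–289 (1985).
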